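# Designing stationary distributed algorithms with bounded memory for finite termination

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Roy, Wan, Saberi and Xue showed that one storage variable per processor lets a stationary distributed iteration converge to the solution of any nonsingular system $G\mathbf x=\mathbf b$ of order $n$. We show that iterations of the same form can reach the exact solution in $O(n)$ steps, with a memory per processor that does not depend on $n$. For every nonsingular $G$, all eigenvalues of the iteration can be assigned using one complex storage variable per processor or, if $G$ is real, three real ones. For $n\ge3$, neither number can be lowered for this assignment problem. For real $G$, one real variable gives finite termination if all principal minors are nonzero, and two do so if the zero pattern is symmetric. These are existence results in exact arithmetic, and the weights depend on the whole matrix $G$.

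KEY WORDS: distributed algorithms; decentralized control; deadbeat control; inverse eigenvalue problems; topological degree

## 1. INTRODUCTION AND PROBLEM FORMULATION

Memory is a classical means of accelerating stationary iterations for linear equations [1]. Roy, Wan, Saberi and Xue [2] studied its use in a network where each processor observes one entry of $G\mathbf x$. They proved that one storage variable per processor permits convergence for every nonsingular real $G$ [2, Theorem 2]. That design uses a small gain and comes with no rate. For matrices with a full nested sequence of nonzero principal minors, the class of Fisher and Fuller [3], they obtained the spectral radius $1-2/(\sqrt z+1)$, where $z$ is the ratio of the extreme eigenvalues after diagonal scaling [2, Theorem 3]. Sarlette [4] later showed that further stored iterates cannot improve this rate when the processors use common weights and only the extreme eigenvalues of a symmetric matrix are known.

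Decentralized control offers faster designs at the cost of more memory. For a strongly connected network, the method of Corfmat and Morse [5] assigns all eigenvalues through one channel, but here that channel needs a compensator of order $n-1$. We ask whether the spectral radius can be made *zero*, for *every* nonsingular $G$, with a *bounded* memory at each processor. We show that it can.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and consider

$$G\mathbf x=\mathbf b,\qquad G\in\mathbb F^{n\times n}\text{ nonsingular}. \tag{1}$$

Processor $i$ has a scalar **internal status** $x_i[k]$ and $m$ **storage variables**, collected in $z_i[k]\in\mathbb F^m$. It knows $b_i$ and observes only $y_i[k]=(G\mathbf x[k])_i$. Its update is

$$
\begin{aligned}
x_i[k+1]&=x_i[k]+q_iy_i[k]+r_i^Tz_i[k]+s_ib_i,\\
z_i[k+1]&=T_iz_i[k]+v_iy_i[k].
\end{aligned}\tag{2}
$$

The **weights** $q_i,s_i\in\mathbb F$, $r_i,v_i\in\mathbb F^m$ and $T_i\in\mathbb F^{m\times m}$ are constant and independent of $\mathbf b$. For $m=1$ and $\mathbb F=\mathbb R$, this is exactly the iteration of [2].

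We say that (2) **terminates in $N$ steps** if, for every $\mathbf b$, it has a fixed point with $\mathbf x=G^{-1}\mathbf b$ that is reached from every initial state by time $N$. Our results for nonsingular $G$ are as follows.

| Matrix $G$ | Weights | $m$ | Steps | Result |
|---|---|---|---|---|
| real, all principal minors nonzero | real | 1 | $2n$ | Theorem 1 |
| arbitrary | complex | 1 | $2n$ | Theorem 2 |
| arbitrary real | real | 3 | $4n$ | Theorem 2 |
| real, symmetric zero pattern | real | 2 | $3n$ | Theorem 3 |

Theorem 2 is the main result. In the first three rows, every monic characteristic polynomial over the field of the weights can be assigned. The same holds in the fourth row if the network is connected. Example 1 shows that $n$ steps can be necessary and that one real storage variable does not always permit termination. We do not determine whether two real variables always do.

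We close the formulation by relating it to other work. Friedland [6] proved that a *complex* diagonal matrix $Q$ can give $QG$ any spectrum if all principal minors of $G$ are nonzero; see [7] for an extension. This settles the complex problem on that class with $m=0$. The conclusion fails for real $Q$, and it fails for general nonsingular $G$. Ravi, Rosenthal and Wang [8] and Wang [9] studied the decentralized pole placement map and obtained compensator orders for generic plants. A genericity statement need not cover a given sparse network, and Theorem 2 makes no such assumption. Finite-time consensus has been obtained from a stored history whose length can grow with the network [10], and from control by a leader [11]. Free spectrum assignment has been obtained by letting controllers exchange their states [12]. In (2), the storage variables are never communicated.

## 2. RESULTS: DESIGN FOR EIGENVALUE ASSIGNMENT AND FINITE TERMINATION

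We first reduce the design to a polynomial identity. A degree computation solves this identity when the principal minors are nonzero. We then remove that assumption by joining two solutions at widely separated scales.

### 2.1. Preliminaries

The **full state matrix** of (2) is

$$A=\begin{bmatrix}I+QG&R\\ VG&T\end{bmatrix},$$

where $Q,R,V,T$ are block diagonal with blocks $q_i,r_i^T,v_i,T_i$. For $S\subseteq[n]=\{1,\dots,n\}$, write $u^S=\prod_{i\in S}u_i$. Let $G_S$ be the principal minor on $S$, with $G_\emptyset=1$. Define

$$F(p,h)=\det\big(\operatorname{diag}(p)+\operatorname{diag}(h)G\big)=\sum_{S}G_S\,h^Sp^{[n]\setminus S}. \tag{3}$$

This function is linear in each pair $(p_i,h_i)$.

Given the weights, define polynomials $d_i$ and $h_i$ by

$$d_i(\lambda)=\det((\lambda+1)I-T_i),\qquad -\frac{h_i(\lambda)}{d_i(\lambda)}=q_i+r_i^T((\lambda+1)I-T_i)^{-1}v_i, \tag{4}$$

and put $p_i=\lambda d_i$. Taking the Schur complement of the storage block gives

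$$\det((\lambda+1)I-A)=F(p(\lambda),h(\lambda)). \tag{5}$$

Let $\chi\in\mathbb F[\lambda]$ be monic of degree $(m+1)n$. An **$m$-design for $\chi$** is a family of polynomials $p_i,h_i\in\mathbb F[\lambda]$ such that, for some constant $\kappa\neq0$,

$$\deg p_i\le m+1,\quad \deg h_i\le m,\quad p_i(0)=0,\quad p_i'(0)\ne0,\quad F(p,h)=\kappa\chi. \tag{6}$$

***Lemma 1***
If $\chi$ has an $m$-design, there are weights in $\mathbb F$ for which $\det((\lambda+1)I-A)=\chi(\lambda)$ and (2) has a fixed point with $\mathbf x=G^{-1}\mathbf b$ for every $\mathbf b$. If $\chi=(\lambda+1)^{(m+1)n}$, the iteration terminates in $(m+1)n$ steps.

*Proof*
By (3), the coefficients of $\lambda^{m+1}$ in the $p_i$ have product $\kappa$. After rescaling each pair $(p_i,h_i)$, we may therefore assume that $p_i$ is monic of degree $m+1$ and that $\kappa=1$. Set $d_i=p_i/\lambda$. The controllable canonical realization of the proper function $-h_i/d_i$ provides weights satisfying (4), and (5) gives the characteristic polynomial.

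Since $d_i(0)\neq0$, the matrix $I-T_i$ is invertible. As in [2, Theorem 1], choose $s_i=-q_i-r_i^T(I-T_i)^{-1}v_i$. Then $\mathbf x=G^{-1}\mathbf b$, $z_i=(I-T_i)^{-1}v_ib_i$ is a fixed point. Each step multiplies the deviation from it by $A$. If $\chi=(\lambda+1)^{(m+1)n}$, then $A^{(m+1)n}=0$. □

We use the Brouwer degree for maps between oriented real vector spaces of equal dimension, regarding complex spaces as real ones. A continuous map $\Phi$ **attains $y$ essentially** on a bounded open set $\Omega$ if $y\notin\Phi(\partial\Omega)$ and $\deg(\Phi,\Omega,y)\ne0$. The following facts are standard [13, Chapter 1].

- **(D1)** The degree is constant along a homotopy that has no solution on $\partial\Omega$, and a nonzero degree implies a solution in $\Omega$. Hence, if $\Phi_\epsilon(u)$ is jointly continuous and $\Phi_0$ attains $y$ essentially on $\Omega$, then $y\in\Phi_\epsilon(\Omega)$ for all small $\epsilon$.
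- **(D2)** For a smooth proper map, the sum of the signs of the Jacobian over the preimages of a regular value does not depend on that value. If this degree is nonzero, every value is attained essentially on a large ball.
- **(D3)** If $\Phi$ is smooth and its derivative at $u$ is invertible, then $\Phi(u)$ is attained essentially on a small ball about $u$.
- **(D4)** The degree of a Cartesian product of maps is the product of their degrees.

### 2.2. One real storage variable when the principal minors are nonzero

Let $U_\nu$ be the space of polynomials in $\mathbb F[w]$ with degree at most $\nu$ and zero constant term. Given nonzero numbers $\gamma_S\in\mathbb F$ for all nonempty $S\subseteq[n]$, define

$$\Phi:U_\nu^n\to U_{\nu n},\qquad \Phi(u)=\sum_{S\ne\emptyset}\gamma_Su^S. \tag{7}$$

The complex case of the next lemma is essentially Friedland's theorem, and the use of degree theory follows [6, 14]. The new point is the real case, where the degree does not depend on the signs of the $\gamma_S$.

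***Lemma 2***
The map $\Phi$ is proper. Its degree is nonzero if $(\mathbb F,\nu)=(\mathbb C,1)$ or $(\mathbb F,\nu)=(\mathbb R,2)$.

*Proof*
Suppose that $\Phi$ is bounded along an unbounded sequence. After passing to a subsequence, there is a nonempty set $S$ such that $\|u_i\|\to\infty$ and $u_i/\|u_i\|\to\hat u_i\ne0$ for $i\in S$, while $u_i\to\hat u_i$ for $i\notin S$. Dividing (7) by $\prod_{i\in S}\|u_i\|$ and taking the limit gives

$$\hat u^S\sum_{S'\supseteq S}\gamma_{S'}\hat u^{S'\setminus S}=0 .$$

The first factor is a nonzero polynomial, and the second has constant term $\gamma_S\neq0$. This contradiction proves properness.

In the complex case, the fibers are compact affine algebraic sets and so are finite. By the rank theorem, the Jacobian is not identically zero. The image therefore contains an open set, and hence a regular value. The real Jacobian of a holomorphic map is nonnegative, so the degree is positive.

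In the real case, write $u_i=a_iw+e_iw^2$ and $\Phi(u)=\sum_k\phi_kw^k$. Orient the spaces by $(a_1,e_1,\dots,a_n,e_n)$ and $(\phi_1,\dots,\phi_{2n})$. Permuting the pairs $(a_i,e_i)$ preserves orientation. We prove by induction that the degree is $n!$. For $n=1$, the map is linear with determinant $\gamma_{\{1\}}^2>0$.

Let $n\ge2$ and put $\gamma=\gamma_{[n]}$. The two highest coefficients are

$$\phi_{2n-1}=\gamma\sum_ia_i\prod_{j\ne i}e_j,\qquad \phi_{2n}=\gamma\prod_je_j. \tag{8}$$

The restriction $\Phi^{(i)}:U_2^{n-1}\to U_{2n-2}$ of $\Phi$ to $u_i=0$ has degree $(n-1)!$ by induction. By Sard's theorem, these $n$ maps have a common regular value $\psi$ whose coefficient $\psi_{2n-2}$ is positive. We count the solutions of

$$\Phi(u)=\psi+\delta w^{2n} \tag{9}$$

for small $\delta>0$.

Let $Z$ be the finite set of points with $\Phi(u)=\psi$ and $u_i=0$ for some $i$. At such a point, $\psi_{2n-2}=\gamma_{[n]\setminus\{i\}}\prod_{j\ne i}e_j$. Thus $i$ is unique and $B=\gamma\prod_{j\ne i}e_j\neq0$. Place the pair $(a_i,e_i)$ last. By (8), the Jacobian matrix of $\Phi$ is block triangular. Its diagonal blocks are the Jacobian matrix of $\Phi^{(i)}$ and a $2\times2$ block of determinant $B^2>0$. By the inverse function theorem, each point of $Z$ continues to a unique nearby solution of (9), with the same Jacobian sign. These signs sum to $n\cdot(n-1)!$.

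It remains to exclude other solutions. If they existed for a sequence $\delta\downarrow0$, properness would give a subsequence converging to a point $u^*\notin Z$ with $\Phi(u^*)=\psi$. Every $u_i^*$ is then nonzero and has degree at least one. The term $S=[n]$ in (7) therefore has strictly larger degree than all the others. Since $\deg\psi=2n-2$, exactly two of the $e_i^*$ vanish, say $e_1^*$ and $e_2^*$, and

$$\gamma a_1^*a_2^*\prod_{j>2}e_j^*=\psi_{2n-2}>0 .$$

Along the sequence, $\gamma\prod_je_j=\delta>0$. Hence $a_1/e_1$ and $a_2/e_2$ eventually have the same sign. Both tend to infinity in magnitude, while $a_j/e_j$ stays bounded for $j>2$. But $\phi_{2n-1}=0$ requires $\sum_ja_j/e_j=0$, a contradiction. The degree is therefore $n!$. □

***Theorem 1***
Let $G$ be real with all principal minors nonzero. With $m=1$ and real weights, $A$ can be given any monic real characteristic polynomial of degree $2n$, and (2) can be designed to terminate in $2n$ steps.

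*Proof*
Let $\chi$ be real and monic of degree $2n$. For $u\in U_2^n$, set $p_i=\lambda(\lambda+\epsilon)$ and $h_i=\lambda^2u_i(1/\lambda)$, so that $\deg h_i\le1$. Let $\mathbf 1$ be the all-ones vector. With $w=1/\lambda$, the identity $F(p,h)=\chi$ becomes the following equation in $U_{2n}$:

$$F((1+\epsilon w)\mathbf 1,u)-1=w^{2n}\chi(1/w)-1 .$$

At $\epsilon=0$, its left side is (7) with $\gamma_S=G_S$. Lemma 2, (D2) and (D1) give a solution for small $\epsilon>0$. Since $p_i'(0)=\epsilon$, this is a $1$-design, and Lemma 1 applies. □

The hypothesis is stronger than the nested-minor condition of [2, Theorem 3]. It holds for all positive definite matrices, nonsingular $M$-matrices and strictly diagonally dominant matrices. On these classes, the iteration of [2] can thus be tuned to have spectral radius zero, whatever the condition number.

### 2.3. A terminating iteration for arbitrary $G$

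When principal minors vanish, the map used above need not be proper. We therefore expand about a different point, a zero of

$$f(\xi)=F(\xi,\mathbf 1)=\det(\operatorname{diag}(\xi)+G).$$

We will also need the factors of $f$. Call a polynomial **normalized** if it has degree one in each of its variables and the product of all its variables has coefficient one. Every normalized polynomial determines a function $F$ by the sum in (3), with its own coefficients in place of the $G_S$. Designs for it are defined by (6).

Write $\partial_S=\prod_{i\in S}\partial/\partial\xi_i$, and let $c_{(S)}$ be the vector $c$ with its entries in $S$ replaced by zero. If $f(c)=0$, multilinearity gives

$$F(c+\alpha,\mathbf 1)=\sum_{S\ne\emptyset}\partial_Sf(c)\,\alpha^S,\qquad F(c,\mathbf 1+\beta)=\sum_{S\neq\emptyset}f(c_{(S)})\,\beta^S. \tag{10}$$

We call the zero $c$ **admissible** if all coefficients in both sums are nonzero. In that case every $c_i$ is nonzero, because $f(c_{(\{i\})})\ne f(c)$.

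***Lemma 3***
Let $f$ be normalized and irreducible over $\mathbb F$.

(i) If $f$ does not divide the polynomial $\pi$, then $f$ has a zero in $\mathbb F^n$ at which $\pi\ne0$. Every zero of $f$ at which $\nabla f\ne0$ is a limit of such zeros.

(ii) If $f(0)\neq0$, there is a polynomial $\pi$, not divisible by $f$, such that every zero of $f$ with $\pi\ne0$ is admissible.

*Proof*
(i) Fix $j$ and write $f=\xi_jf_1+f_0$, where $f_0$ and $f_1\ne0$ do not involve $\xi_j$. Division in $\xi_j$ gives $f_1^N\pi=f\pi_1+\pi_0$ for some $N$, with $\pi_0$ free of $\xi_j$. The prime $f$ divides neither $f_1$ nor $\pi$, so $\pi_0\ne0$. The points where $f_1\pi_0\neq0$ are dense in $\mathbb F^{n-1}$. Setting $\xi_j=-f_0/f_1$ extends each of them to a zero of the required kind. To approximate a given zero $c$, choose $j$ with $\partial_jf(c)\neq0$, so that $-f_0/f_1$ is continuous there.

(ii) For nonempty $S$, the polynomial $\partial_Sf$ is nonzero because $f$ is normalized. The polynomial $f(\xi_{(S)})$ is nonzero because $f(0)\neq0$. Neither involves the variables in $S$, so neither is divisible by $f$. Take $\pi$ to be the product of all of them. □

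At an admissible zero, both sums in (10) have the form (7). The next lemma uses the first to assign the high-order coefficients of $\chi$ and the second to assign the low-order ones.

***Lemma 4***
Let $(\mathbb F,\nu)$ be $(\mathbb C,1)$ or $(\mathbb R,2)$. Let $f$ be normalized in $n$ variables, with an admissible zero $c$. Suppose that, for some $\mu\ge1$ and $\kappa\ne0$, the map

$$U_\mu^n\to U_{\mu n},\qquad\alpha\mapsto f(c+\alpha),$$

attains $\kappa w^{\mu n}$ essentially. Then every monic $\chi\in\mathbb F[\lambda]$ of degree $(\mu+\nu)n$ has a $(\mu+\nu-1)$-design.

*Proof*
Our unknowns are $\tau\in\mathbb F$, $\alpha\in U_\mu^n$ and $\beta\in U_\nu^n$. Let $c(\tau)$ be $c$ with $\tau$ added to its last entry. For a real parameter $\epsilon$ and independent variables $w,\tilde w$, put

$$H(w,\tilde w)=F\big(c(\tau)+\alpha(w)+\epsilon\tilde w^{\nu-1}\mathbf 1,\ \mathbf 1+\beta(\tilde w)\big)=\sum_{j=0}^{\mu n}\sum_{k=0}^{\nu n}H_{jk}w^j\tilde w^k .$$

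The term $\epsilon\tilde w^{\nu-1}\mathbf 1$ is included only to secure $p_i'(0)\ne0$ below. Define $\omega(l)=\nu l$ for $l\ge0$ and $\omega(l)=\mu|l|$ for $l<0$. Then

$$H(\epsilon^\nu\lambda,\epsilon^\mu/\lambda)=\sum_{l=-\nu n}^{\mu n}\epsilon^{\omega(l)}\Psi_l\lambda^l,\qquad \Psi_l=\sum_{j-k=l}\epsilon^{(\mu+\nu)\min(j,k)}H_{jk}. \tag{11}$$

Write $\chi=\sum_k\chi_k\lambda^k$ and consider the square system

$$\Psi_l-\kappa\,\epsilon^{\mu\nu n-\omega(l)}\chi_{\nu n+l}=0,\qquad -\nu n\le l\le\mu n. \tag{12}$$

The exponent $\mu\nu n-\omega(l)$ is zero at the two ends of the range and positive in between. Thus (12) is polynomial in $\epsilon$ and the unknowns. At $\epsilon=0$, the equations with $l=0$, $l>0$ and $l<0$ become, respectively,

$$
\begin{aligned}
\tau\,\partial_nf(c)&=0,\\
F(c(\tau)+\alpha,\mathbf 1)-f(c(\tau))&=\kappa w^{\mu n},\\
F(c(\tau),\mathbf 1+\beta)-f(c(\tau))&=\kappa\chi_0\tilde w^{\nu n}.
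\end{aligned}\tag{13}
$$

For $\tau=0$, the second right side is attained essentially on some set $\Omega_+$, by hypothesis. The third is attained essentially on some set $\Omega_-$, by (10), Lemma 2 and (D2). Let

$$\Omega=\{|\tau|<|c_n|/2\}\times\Omega_+\times\Omega_- .$$

Replace $\tau$ by $\theta\tau$, $0\le\theta\le1$, in the last two equations of (13). The first equation forces $\tau=0$, so this homotopy has no solution on $\partial\Omega$. At $\theta=0$, the system is a product of three systems of nonzero degree. By (D4) and (D1), the system (12) has a solution in $\Omega$ for all small $\epsilon>0$.

From such a solution, define the polynomials

$$
\begin{aligned}
p_i(\lambda)&=\lambda^\nu\big(c_i(\tau)+\alpha_i(\epsilon^\nu\lambda)\big)+\epsilon^{1+\mu(\nu-1)}\lambda,\\
h_i(\lambda)&=\lambda^\nu\big(1+\beta_i(\epsilon^\mu/\lambda)\big).
\end{aligned}
$$

They satisfy $\deg p_i\le\mu+\nu$, $\deg h_i\le\nu\le\mu+\nu-1$ and $p_i(0)=0$. By multilinearity, (11) and (12),

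$$F(p,h)=\lambda^{\nu n}H(\epsilon^\nu\lambda,\epsilon^\mu/\lambda)=\kappa\epsilon^{\mu\nu n}\chi .$$

If $\nu=2$, then $p_i'(0)=\epsilon^{1+\mu}\ne0$. If $\nu=1$, then $p_i'(0)=c_i(\tau)+\epsilon$, which is nonzero for small $\epsilon$ because $|c_i(\tau)|\ge|c_i|/2$. Hence (6) holds. □

We can now prove the main result.

***Theorem 2***
Let $G$ be any nonsingular $n\times n$ matrix.

(i) With $m=1$ and complex weights, $A$ can be given any monic characteristic polynomial of degree $2n$, and (2) can be designed to terminate in $2n$ steps.

(ii) If $G$ is real, then with $m=3$ and real weights, $A$ can be given any monic real characteristic polynomial of degree $4n$, and (2) can be designed to terminate in $4n$ steps.

*Proof*
Take $(\mathbb F,\nu)=(\mathbb C,1)$ in (i) and $(\mathbb R,2)$ in (ii), so that $m=2\nu-1$. Let $\chi\in\mathbb F[\lambda]$ be monic of degree $2\nu n$.

Factor $f=\det(\operatorname{diag}(\xi)+G)$ into irreducible polynomials over $\mathbb F$. Since $f$ has degree one in each variable, each variable occurs in exactly one factor. We may scale the factors to be normalized. None vanishes at the origin, because $f(0)=\det G\ne0$. The function $F$ is the product of the functions determined by the factors.

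Let the $j$th factor have $n_j$ variables, and split $\chi$ into monic factors of degrees $2\nu n_j$. This is possible over $\mathbb R$ as well, since a monic real polynomial of even degree is a product of monic real quadratics. Designs for these factors together form a design for $\chi$. It therefore suffices to treat one irreducible normalized $f$ with $f(0)\neq0$.

By Lemma 3, such an $f$ has an admissible zero. By (10), Lemma 2 and (D2), the hypothesis of Lemma 4 holds with $\mu=\nu$ and $\kappa=1$. Lemma 4 gives a $(2\nu-1)$-design. Applying Lemma 1 to the combined design completes the proof. □

***Remark***
Perturbing a compensator whose closed-loop determinant vanishes identically is an idea from Wang's approach to pole placement; see [9, 15]. The constant pair $(c,\mathbf 1)$ is such a compensator. Rescaling an arbitrary target toward a monomial is the idea behind the nilpotent-Jacobian method [16]. The joining of two pieces in Lemma 4 was suggested by the smoothing of nodal rational curves in algebraic geometry [17]. Combining these ideas with Lemma 2 avoids any rank hypothesis on the pole placement map, and this is why Theorem 2 covers every nonsingular $G$.

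In part (i), the statuses and observations are complex even when $G$ is real. Part (ii) uses exactly the real observations of [2].

### 2.4. Two real storage variables for undirected networks

Let $\Gamma$ be the graph on $[n]$ in which distinct $i$ and $j$ are adjacent when $g_{ij}g_{ji}\ne0$. If $\Gamma$ is connected, Lemma 4 can be applied over $\mathbb R$ with $\mu=1$, as we now show.

***Lemma 5***
Let $G$ be real, possibly singular, with $\Gamma$ connected. Then $f=\det(\operatorname{diag}(\xi)+G)$ is irreducible over $\mathbb R$. For every real polynomial $\pi$ not divisible by $f$, there are $c,a\in\mathbb R^n$ and $\kappa\ne0$ such that $\pi(c)\neq0$ and

$$f(c+aw)=\kappa w^n,\qquad \partial_1f(c+aw),\dots,\partial_nf(c+aw)\ \text{ are linearly independent in }\mathbb R[w]. \tag{14}$$

*Proof*
A nontrivial factorization of $f$ would partition the variables into two sets, and some edge $\{i,j\}$ would join them. The coefficient of $\prod_{k\ne i,j}\xi_k$ in $f$ would then be a polynomial in $\xi_i$ times a polynomial in $\xi_j$. This coefficient is $(\xi_i+g_{ii})(\xi_j+g_{jj})-g_{ij}g_{ji}$, which has no such factorization. Hence $f$ is irreducible.

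We next show that any solution of (14) can be perturbed so that $\pi(c)\ne0$. The derivatives in (14) form a basis of the polynomials of degree less than $n$. Therefore $\nabla f(c)\neq0$, and the map $a\mapsto f(c+aw)-f(c)\in U_n$ has an invertible derivative. By the implicit function theorem, (14) remains solvable for $a$ at all zeros of $f$ near $c$. Lemma 3(i) supplies such a zero with $\pi\neq0$.

It remains to obtain (14), which we do by induction. For $n=1$, take $c=-g_{11}$ and $a=1$. For $n\ge2$, relabel so that deleting vertex $n$ leaves $\Gamma$ connected. Write $f=\xi_nf_1+f_0$, where $f_1$ is the polynomial of the leading block of order $n-1$. Since $f$ is irreducible, $f_1$ does not divide $f_0$. By induction, there are $c',a',\kappa$ satisfying (14) for $f_1$, with $f_0(c')\ne0$.

Choose $j$ with $\partial_jf_1(c')\neq0$. Let $\ell(w)$ be the vector $c'+aw$, for $a\in\mathbb R^{n-1}$, with $\tau$ added to its $j$th entry. Consider

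$$(w+\delta)f_1(\ell(w))+\eta f_0(\ell(w))=\kappa w^n. \tag{15}$$

These are $n+1$ scalar equations in the $n+1$ unknowns $(a,\tau,\eta)$. At $\delta=0$ they have the solution $(a',0,0)$. At that point:

- the derivatives in $a$ span $w^2,\dots,w^n$;
- the derivative in $\tau$ has zero constant term and a nonzero linear term;
- the derivative in $\eta$ has a nonzero constant term.

The implicit function theorem thus gives a solution that is smooth in $\delta$ near zero. Evaluating (15) at $w=-\delta$ gives $\eta f_0(\ell(-\delta))=\kappa(-\delta)^n$. Hence $\eta=O(\delta^n)$, and $\eta\ne0$ for small $\delta\ne0$. Differentiating (15) in $w$ at the same point gives

$$f_1(\ell(-\delta))=n\kappa(-\delta)^{n-1}+O(\delta^n). \tag{16}$$

On the line $\xi=(\ell(w),(w+\delta)/\eta)$, we have $f=(\kappa/\eta)w^n$ and

$$\eta\,\partial_if=(w+\delta)\,\partial_if_1(\ell)+\eta\,\partial_if_0(\ell)\quad(i<n),\qquad \partial_nf=f_1(\ell).$$

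Form the coefficient matrix of these $n$ polynomials in the basis $1,(w+\delta),\dots,(w+\delta)^{n-1}$. Dropping the terms $\eta\,\partial_if_0(\ell)$ changes its determinant by $O(\delta^n)$. The remaining matrix is block triangular, with determinant $\pm J(\delta)f_1(\ell(-\delta))$. Here $J(\delta)$ is the coefficient determinant of the polynomials $\partial_if_1(\ell)$, which is continuous and satisfies $J(0)\ne0$. By (16), the original determinant is nonzero for small $\delta\ne0$. This proves (14), with $\kappa/\eta$ in place of $\kappa$. □

***Theorem 3***
Let $G$ be real and nonsingular, and take $m=2$ with real weights. If $\Gamma$ is connected, then $A$ can be given any monic real characteristic polynomial of degree $3n$. If $\Gamma$ is connected, or if $g_{ij}\neq0\Leftrightarrow g_{ji}\ne0$ for all $i,j$, then (2) can be designed to terminate in $3n$ steps.

*Proof*
Suppose that $\Gamma$ is connected. Apply Lemma 5 with the polynomial $\pi$ of Lemma 3(ii), so that $c$ is admissible. By (14) and (D3), the hypothesis of Lemma 4 holds with $\mu=1$ and $\nu=2$. Lemmas 4 and 1 give both conclusions.

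If the zero pattern is symmetric, relabeling makes $G$ block diagonal, with nonsingular blocks whose graphs are connected. We design each block separately. □

### 2.5. Example 1: a directed ring and lower bounds

Let $n\ge3$ and $(G\mathbf x)_i=x_{i+1}$, with indices taken modulo $n$. This matrix is orthogonal, and all its nonempty proper principal minors vanish. Thus $F(p,h)=\prod_ip_i\pm\prod_ih_i$.

*At least $n$ steps are needed, for any $m$.* Starting from the zero state, induction on $k$ shows that $x_i[k]$ and $z_i[k]$ depend only on $b_i,\dots,b_{i+k-1}$. The solution is $x_i=b_{i+n-1}$. The step counts in Theorem 2 are therefore within factors of two and four of the worst-case optimum.

*Memory is needed, even over $\mathbb C$.* For $m=0$, we have $\operatorname{tr}(I+QG)=n$, so the spectral radius is at least one.

*One real storage variable is not enough.* Let $m=1$ and $T_i=t_i\in\mathbb R$. By (5), $\det(\sigma I-A)$ differs from $\prod_i(\sigma-1)(\sigma-t_i)$ by a polynomial of degree at most $n$. Newton's identities then give

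$$\operatorname{tr}A^k=n+\sum_it_i^k,\qquad 1\le k\le n-1 .$$

Take the largest even $k\le n-1$. The spectral radius satisfies $2n\rho(A)^k\ge n$, and so

$$\rho(A)\ge2^{-1/k}\ge2^{-1/(n-2)} .$$

Thus the real iteration of [2] cannot terminate on this network for any weights.

Finally, consider $G=I$ with $m=2$ and real weights. The characteristic polynomial is a product of $n$ real cubics, so it has at least $n$ real roots counted with multiplicity and cannot be arbitrary. Together with the ring, this shows that for every $n\ge3$, the least $m$ permitting arbitrary eigenvalue assignment for all nonsingular $G$ is exactly **one over $\mathbb C$** and exactly **three over $\mathbb R$**.

### 2.6. Example 2: an ill-conditioned pair of processors

Let

$$G=\begin{bmatrix}1&g\\ g&1\end{bmatrix},\qquad 2/\sqrt5<g<1 .$$

The spectral radius given by [2, Theorem 3] tends to one as $g\to1$. No real memoryless iteration terminates. Indeed, $QG$ is similar to the symmetric matrix $G^{1/2}QG^{1/2}$, so nilpotence of $I+QG$ would force $QG=-I$.

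Define $\theta>1$ by $4\theta^4=g^2/(1-g^2)$. With the upper sign for processor 1 and the lower sign for processor 2, take

$$d_i=\lambda+2\pm2\theta,\qquad h_i=1\pm2\theta+2\theta^2 .$$

Then $g^2h_1h_2=4\theta^4$. With $\sigma=\lambda+1$, we get

$$F(p,h)=(\sigma^2+2\theta\sigma+2\theta^2)(\sigma^2-2\theta\sigma+2\theta^2)-4\theta^4=\sigma^4 .$$

The corresponding weights are $q_i=0$, $v_i=1$, $r_i=-h_i$, $T_i=-1\mp2\theta$ and $s_i=h_i/(2\pm2\theta)$. The iteration terminates in four steps for every such $g$, although the weights grow as $g\to1$.

## 3. CONCLUSIONS AND FUTURE WORK

Every nonsingular linear system can be solved exactly in $O(n)$ steps by a stationary distributed iteration whose memory per processor is bounded. Two points stand out.

- One complex storage variable, or three real ones for real $G$, give full control of the spectrum with no assumption beyond nonsingularity. These numbers are optimal for $n\ge3$.
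- When the weights may differ between processors and are designed from the whole matrix, the condition number places no limit on the convergence rate in exact arithmetic.

Several questions remain.

- For termination alone, the least real memory that works for all nonsingular real $G$ is two or three. Theorem 3 shows that a matrix requiring three must have an asymmetric zero pattern.
- We do not know whether Theorem 1 holds under the weaker nested-minor condition.
- Our proofs give no efficient procedure for computing the weights, and no bounds on their size, on transients, or on sensitivity to rounding. Such bounds are needed before these designs can compete in practice with the explicit weights of [2].
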